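# Limits of moment-based modeling: Optimal moment dynamics with divergent trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ringh, Hu and Karlsson model a group of agents by fitting a linear system to the dynamics of finitely many moments. For non-interacting agents in a smooth vector field on $[-1,1]$, with monomial kernels and the best $L_\infty$ fit, they prove that the instantaneous error tends to zero. They leave open whether the moment trajectories converge. We show that they need not, even when the interval is invariant. The trajectories converge exponentially on bounded time intervals for every polynomial field of degree at most three that leaves the interval invariant. For an explicit quartic field they diverge at a finite time, from almost every initial configuration. For a dense family of rational fields, the predicted mean at any fixed positive time is almost surely doubly exponentially large along a sequence of model orders. Divergence is generic even among entire fields. Finally, convergent monomial models with bounded logarithmic norm exist exactly when the flow extends to holomorphic self-maps of the unit disc, which fails for the quartic.

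## I. Introduction

A large group of identical agents can be summarized by a few moments of its distribution. In [15], the derivative of each moment is approximated by a linear combination of the retained moments. The resulting error bound [15, Thm. 3] has two factors: the uniform error of the fit, and a growth factor given by the logarithmic norm of the fitted matrix.

The first factor is minimized by best $L_\infty$ approximation. For monomial kernels on $[-1,1]$, it tends to zero if the field is $\mathbf C^3$, and does so faster than any power of the model order if the field is $\mathbf C^\infty$ [15, Thm. 9, Cor. 10]. Convergence of the trajectories is left open at the end of [15, Sec. IV].

Results for related methods suggest a positive answer. Bourgault, Broizat and Jabin [4] prove stability and convergence of the Chebyshev closure for a linear kinetic equation. Their closure is the $L_\infty$ fit when a single monomial has to be eliminated. Least-squares approximations of bounded Koopman operators converge on finite horizons [11], and Carleman truncation converges for short times [8]. On the negative side, specially designed dictionaries and sampling densities can produce generator approximations with unbounded eigenvalues [7].

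These methods all use linear projections. Best $L_\infty$ approximation is nonlinear, and the model in [15] applies it to each monomial separately before extending by linearity. We show that this can destroy convergence. For fields that leave the interval invariant, we prove the following.

- Four is the least degree of a polynomial field for which the trajectories can diverge (Theorems 5 and 6).
- No degree of smoothness guarantees convergence, even of the mean at a single positive time. Along a subsequence of orders, the divergence can be doubly exponential, which is the worst possible type of growth (Theorem 7 and Corollary 8).
- A fixed bound on the logarithmic norm, the stabilization proposed in [15, Sec. V-A], is compatible with convergence only for a rigid class of holomorphic fields (Theorem 9).

Two classical ideas are used. One is the Carathéodory–Fejér description of minimax errors by Blaschke quotients [10], [13]. The other is the detection of instability through a limit problem at the truncation boundary, as in normal mode analysis [9] and the theory of finite sections [3]. We prove the versions that we need.

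Section II sets up the model and two tools. Sections III and IV treat polynomial and analytic fields, Section V treats the logarithmic norm, and Section VI concludes. The longer proofs are in the appendix.

## II. Background

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the $L_2$ and $L_\infty$ norms on $[-1,1]$. The open unit disc is $\mathbb D$, the polynomials of degree at most $n$ form $\mathcal P_n$, and $T_k$ is the $k$th Chebyshev polynomial. Positive constants $c,C$ may change from line to line and never depend on $n$.

### A. The moment model

Consider $N$ agents governed by $\dot x_i=f(x_i)$.

**Assumption 1.** The field $f\in\mathbf C^1[-1,1]$ is real, and $f(1)\le0\le f(-1)$.

The flow $\varphi_t$, $t\ge0$, then maps $[-1,1]$ into itself. In particular, the moments $m_k(t)=\frac1N\sum_i x_i(t)^k$ lie in $[-1,1]$.

Let $B_ng$ be the best uniform approximation of a real continuous function $g$ from $\mathcal P_n$, and put $\mathcal R_ng=g-B_ng$. The map $B_n$ is continuous [14], and $\mathcal R_n(sg+p)=s\mathcal R_ng$ for real $s$ and real $p\in\mathcal P_n$. Define a complex-linear operator on $\mathcal P_n$ by

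$$L_n1=0,\qquad L_nx^k=B_n(kx^{k-1}f),\quad 1\le k\le n .$$

Let row $k$ of the matrix $A_n$ hold the monomial coefficients of $L_nx^k$. The model of [15, Sec. IV] is

$$\dot{\overline m}=A_n\overline m,\qquad \overline m(0)=(m_0(0),\dots,m_n(0)).$$

Its solution is

$$\overline m_k(t)=\frac1N\sum_{i=1}^N\big(e^{tL_n}x^k\big)(x_i(0)).\tag{1}$$

In [15] the order $n$ is a multiple of four. All our divergence results hold along such orders.

### B. Best approximation of high degree

The following lemma is a version of the asymptotics in [10], [13] that allows a perturbation $\tau$.

**Lemma 1.** *Let $\rho,K>1$. Let $q$ be holomorphic on $|w|\le\rho$, with real Taylor coefficients and $1/K\le|q|\le K$. On the unit circle write $q(1/w)/q(w)=\sum_{j\in\mathbb Z}c_jw^{-j}$, and put*

$$g=\sum_{j\ge0}c_jT_{n+1+j},\qquad \tilde g=\sum_{j\ge-n-1}c_jT_{n+1+j}.$$

*There are $C,n_0$, depending only on $\rho$ and $K$, such that for $n\ge n_0$ and every real continuous $\tau$,*

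$$\|\mathcal R_n(g+\tau)-\tilde g\|_\infty\le Cn^2(\rho^{-n}+\|\tau\|_\infty).$$

*Proof.* See Appendix A. ∎

### C. From eigenvalues to trajectories

For a real function $u$, put $\operatorname{osc}u=\min_{s\in\mathbb R}\|u-s\|_\infty$. Suppose that a linear functional $\eta$ on $\mathcal P_n$ satisfies $\eta L_n=\Lambda\eta$ with $\Lambda\ne0$, and $|\eta(p)|\le K\|p\|_\infty$. Then $\eta(1)=0$, and therefore

$$\operatorname{osc}(e^{tL_n}x^k)\ge K^{-1}|\eta(x^k)|\,e^{t\operatorname{Re}\Lambda}.\tag{2}$$

Probabilities will refer to independent initial positions, uniformly distributed on $[-1,1]$.

**Lemma 2.** *If $u\in\mathcal P_n$ is real and nonconstant and $H>0$, then*

$$\Pr\Big(\Big|\frac1N\sum_iu(x_i(0))\Big|\le H\Big)\le4\Big(\frac{NH}{\operatorname{osc}u}\Big)^{1/n}.$$

*Proof.* The Remez inequality [2] states that if $p\in\mathcal P_n$ and $|p|\le1$ on a subset of $[-1,1]$ of measure $s$, then $\|p\|_\infty\le T_n(4/s-1)\le(8/s)^n$. Condition on $x_2(0),\dots,x_N(0)$ and apply it to $p=(u+\sum_{i\ge2}u(x_i(0)))/(NH)$. ∎

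## III. Polynomial vector fields

### A. A limit problem at the highest degrees

Let $f=f_d(x^d+bx^{d-1}+\tilde bx^{d-2}+\cdots)$ have degree $d\in\{2,3,4\}$. Only the last $d-1$ rows of the model are inexact, so we index Chebyshev coefficients from the top. For $p=\sum_k\hat p_kT_k$, put

$$\mathcal T_np(w)=\sum_k\hat p_kw^{n-k}.$$

Let $\gamma\in(-1,1]$ solve $\gamma-1/\gamma=2b$, and define

$$\sigma(w)=\frac{2w}{1-w^2}\,f\Big(\frac{w+w^{-1}}2\Big),$$

$$W_1=\frac1w,\qquad W_2=\frac{1-w/\gamma}{w^2(1-\gamma w)},\qquad W_3=\frac{(1-w^2)(1+2bw+w^2)}{w^3}.$$

We identify these functions with their Laurent series at $0$.

**Lemma 3.** *For $1\le j\le d-1$ there are polynomials $r_{j,n}\in T_{n+j}+\mathcal P_{n+j-1}$ and linear functionals $\alpha_{j,n}$ such that*

$$fp'-L_np=n\sum_{j=1}^{d-1}\alpha_{j,n}(p)\,r_{j,n}\qquad(p\in\mathcal P_n),\tag{3}$$

*with the following properties.*

*(a) $\mathcal T_nr_{j,n}\to W_j$ in the $\ell^1$ norm of the coefficients.*

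*(b) $\|L_np\|_\infty\le Cn^2\|p\|_\infty$.*

*(c) If $p_n\in\mathcal P_n$ and $\mathcal T_np_n\to P$ coefficientwise, then $\mathcal T_n(fp_n')/n\to\sigma P$ coefficientwise. Moreover, $\alpha_{j,n}(p_n)\to\alpha_j$, where the $\alpha_j$ are the unique numbers for which $\sigma P-\sum_j\alpha_jW_j$ has no negative powers.*

*Proof.* See Appendix B. ∎

We call a number $\lambda$ with $\operatorname{Re}\lambda>0$ an *unstable mode* if

$$(\sigma-\lambda)P\in\operatorname{span}\{W_1,\dots,W_{d-1}\}\tag{4}$$

for some nonzero $P$ that is holomorphic in $\mathbb D$.

**Lemma 4.** *Let Assumption 1 hold and let $\epsilon>0$. If a closed set $S\subset\{\operatorname{Re}\lambda\ge\epsilon\}$ contains no unstable mode, then there is $c>0$ such that, for all large $n$,*

$$\|(\lambda-L_n/n)p\|_2\ge c\|p\|_2\qquad(\lambda\in S,\ p\in\mathcal P_n).$$

*Proof.* See Appendix C. ∎

On the unit circle, $\sigma$ is purely imaginary or infinite. Hence the number of zeros of $\sigma-\lambda$ in $\mathbb D$, counted with multiplicity, is the same for all $\lambda$ with $\operatorname{Re}\lambda>0$. Since $\sigma$ has a pole of order $d-1$ at $0$, letting $\lambda\to\infty$ shows that this number is at least $d-1$. The function in (4) must vanish at these zeros.

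### B. Convergence for degree at most three

**Theorem 5.** *Let $f$ be a polynomial of degree at most three satisfying Assumption 1. For every $T>0$ there are $C,c>0$ such that*

$$\|\overline m(t)-m(t)\|\le Ce^{-cn}$$

*for all $n$, all $t\in[0,T]$ and all initial configurations.*

*Proof.* For degree at most one the model is exact. For $d=2$ there is no unstable mode, since $W_1$ has no zeros.

For $d=3$, an unstable mode would give a nonzero polynomial $\alpha w(1-\gamma w)+\beta(w-\gamma)$ with two zeros $w_1,w_2\in\mathbb D$. Vieta's formulas give $\gamma(w_1+w_2)=1+w_1w_2$, so

$$|w_2|\,|w_1-\gamma|=|1-\gamma w_1|.$$

The right side is nonzero and at least $|w_1-\gamma|$. This contradicts $|w_2|<1$.

Lemma 4 therefore applies to the whole half-plane $\operatorname{Re}\lambda\ge\epsilon$. Let $K_n$ be the $L_2$ operator norm of $L_n/n$, and integrate $e^{nt\lambda}(\lambda-L_n/n)^{-1}$ around $\{\operatorname{Re}\lambda\le\epsilon,\ |\lambda|\le K_n+1\}$. Using Lemma 3(b) and $\|p\|_\infty\le(n+1)\|p\|_2$, we get for large $n$

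$$\|e^{tL_n}p\|_\infty\le C_\epsilon n^Ce^{\epsilon nt}\|p\|_\infty.\tag{5}$$

Next, $\psi_t(\theta)=\varphi_t(\cos\theta)$ is holomorphic and bounded in a strip about the real axis, uniformly for $t\le T$. The function $|\psi_t(\theta+iy)|^2$ is even in $y$ and at most $1$ at $y=0$. Hence $|\psi_t(\theta\pm iy)|\le e^{Cy^2}\le e^{y/2}$ for some small fixed $y>0$. For $k\le n$, the $j$th Chebyshev coefficients of $U=\varphi_t^k$ and of $\partial_tU$ are thus at most $Cne^{ny/2-jy}$.

Let $V$ be the Chebyshev partial sum of $U$ of degree $n-2$. Then $L_nV=fV'$, while $\partial_tU=fU'$. Consequently

$$\|U-V\|_\infty+\|\partial_tV-L_nV\|_\infty\le Cn^Ce^{-ny/2}.$$

Variation of constants and (5), with $\epsilon=y/(4T)$, give $\|e^{tL_n}x^k-\varphi_t^k\|_\infty\le Cn^Ce^{-ny/4}$ for all $k\le n$. Now use (1). ∎

### C. A quartic field with divergent trajectories

**Theorem 6.** *Let*

$$f(x)=(x+1)(x-1)^3.$$

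*There are $c,C>0$ such that, for every $N$, every $n\ge n_0(N)$ and every $t>0$,*

$$\Pr\Big(\max_{k=1,2,3}|\overline m_k(t)|\ge e^{cnt}\Big)\ge1-Ce^{-ct}.$$

*In particular, for almost every initial configuration there is a finite time at which the first three predicted moments do not stay bounded as $n\to\infty$.*

*Proof.* See Appendix D. ∎

For this field, all rows of the model except the last three are exact. Truncating the Chebyshev series shows that those three have error $O(n^22^{-n})$. An exponentially small instantaneous error therefore does not ensure convergence.

## IV. Instantaneous divergence for analytic fields

Theorem 6 gives information only for large $t$. An arbitrarily small rational perturbation of any polynomial field produces divergence at each positive time.

**Theorem 7.** *For every sufficiently large $R$ there are a number $\varrho>1$, an infinite set $\mathcal N$ of multiples of four, and a real rational function*

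$$r_R(x)=\frac{a_Rx+b_R}{x^2-\sqrt3Rx+R^2}$$

*with the following property. Let $f=f_0+\delta r_R$, where $f_0$ is any real polynomial and $\delta>0$. Then, for all large $n\in\mathcal N$ and all $t\ge0$,*

$$\operatorname{osc}(e^{tL_n}x)\ge C^{-n}\exp(c\,t\,n\varrho^n).\tag{6}$$

*Consequently, for each $N$ and each $t>0$, almost surely*

$$|\overline m_1(t)|\ge\exp(\varrho^n)\quad\text{for all large }n\in\mathcal N.$$

*Proof.* See Appendix E. ∎

Assumption 1 can always be arranged through the affine part of $f_0$. The doubly exponential type of growth cannot be exceeded. Indeed, for any continuous $f$ we have $\|L_nx^k\|_\infty\le2n\|f\|_\infty$. Hence $\|A_n\|\le C^n$ and $\|\overline m(t)\|\le\sqrt{n+1}\exp(tC^n)$.

**Corollary 8.** *Let $X$ be $\mathbf C^s[-1,1]$, $s\in\{1,2,\dots,\infty\}$, or the space of real entire functions with locally uniform convergence. Let $X_+$ consist of the fields in $X$ that satisfy Assumption 1. Every $f$ in a dense $G_\delta$ subset of $X_+$ has orders $n_j\to\infty$ such that, for each $N$ and each $t>0$, almost surely $|\overline m_1(t)|\to\infty$ along $n_j$.*

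*Proof.* The set $X_+$ is closed in $X$, so it is a Baire space. Let $O_j$ be the set of continuous $f$ for which some multiple of four $n\ge j$ satisfies

$$\min_{1/j\le t\le j}\operatorname{osc}(e^{tL_n}x)>e^{2n^2}.$$

By continuity of $B_n$, the set $O_j$ is open in the uniform norm.

Polynomials are dense in $X_+$, since endpoint values can be restored by an affine correction. Given a polynomial $p\in X_+$ and a neighborhood of it, choose $R$ large. In the entire case, choose it larger than the radius of the disc defining the neighborhood. Let $\tilde r$ be $r_R$ minus its affine interpolant at $\pm1$.

By (6), $p+\delta\tilde r\in O_j$ for every $\delta>0$. Take $\delta$ small, and then replace $\tilde r$ by an endpoint-corrected Taylor polynomial of high degree. The result lies in $O_j\cap X_+$ and in the given neighborhood. Thus $X_+\cap\bigcap_jO_j$ is a dense $G_\delta$.

For $f$ in this set, let $n_j$ be an order witnessing $f\in O_j$. Apply Lemma 2 with $H=e^{n_j^2}$, followed by the Borel–Cantelli lemma. ∎

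**Remark 1.** If $B_n$ is replaced by $L_2$ projection, then $\langle L_np,p\rangle=\langle fp',p\rangle$. Under Assumption 1, integration by parts gives

$$\operatorname{Re}\langle fp',p\rangle\le\tfrac12\|f'\|_\infty\|p\|_2^2.\tag{7}$$

The least-squares model is therefore stable in $L_2$, uniformly in $n$, and the divergence above is caused by the $L_\infty$ fit. The monomial experiments reported in [15] use least squares, so they do not conflict with our results.

## V. Models with bounded logarithmic norm

One can try to restore convergence by imposing $\nu[A_n]\le\kappa$, where $\nu[A]=\lambda_{\max}(A+A^T)/2$. The next theorem allows arbitrary matrices $A_n$, however they are fitted.

**Theorem 9.** *Under Assumption 1, the following are equivalent.*

*(i) There are $T>0$ and real matrices $A_n$ with $\sup_n\nu[A_n]<\infty$ such that $\overline m_k(t)\to m_k(t)$ for each fixed $k$, each $t\in[0,T]$ and each initial configuration in $(-1,1)$.*

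*(ii) Every $\varphi_t$, $t\ge0$, extends from $(-1,1)$ to a holomorphic map of $\mathbb D$ into itself.*

*Proof.* See Appendix F. ∎

The flows in (ii) are holomorphic semigroups, whose generators were classified by Berkson and Porta [1]. For polynomial $f$, the complex flow exists near $\overline{\mathbb D}$ for small $t$, so (ii) forces $\operatorname{Re}(\bar zf(z))\le0$ on $|z|=1$.

For the quartic in Theorem 6, this quantity equals $4$ at $z=i$. Hence no fixed $\kappa$ repairs that example. The condition also fails for $f(x)=-x^3$. There the unconstrained model converges by Theorem 5, and every fixed bound on the logarithmic norm destroys the convergence.

## VI. Conclusions and future directions

For fields that leave the interval invariant, the convergence theorem of [15] extends from dynamics to trajectories in degree at most three. It does not extend to all quartic fields or to generic smooth fields, and bounding the logarithmic norm is not a general remedy.

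We have not located the first time of divergence in Theorem 6. Nor have we decided whether doubly exponential divergence can occur at all large orders. It would also be of interest to analyze the $L_\infty$ fit for the Chebyshev and Gaussian kernels of [15].

## Appendix

### A. Proof of Lemma 1

Put $\alpha(\theta)=\operatorname{Im}\log(q(e^{i\theta})/q(0))$. This function is odd and $2\pi$-periodic, with $|\alpha'|\le C$. Hence $|\alpha|\le C\sin\theta$ on $[0,\pi]$. Let $\psi(\theta)=\theta+2\alpha(\theta)/(n+1)$ and

$$E(\cos\theta)=\cos\big((n+1)\psi(\theta)\big)=\sum_{j\in\mathbb Z}c_j\cos(n+1+j)\theta .$$

Since $|c_j|\le K^2\rho^{-|j|}$, we have $\|\tilde g+\tau-E\|_\infty\le\delta:=C\rho^{-n}+\|\tau\|_\infty$.

For large $n$, the map $\chi:\cos\theta\mapsto\cos\psi(\theta)$ is a bijection of $[-1,1]$, with derivative $\psi'\sin\psi/\sin\theta=1+O(1/n)$. Put $\xi_j=\chi^{-1}(\cos\frac{j\pi}{n+1})$ for $0\le j\le n+1$, so that $E(\xi_j)=(-1)^j$.

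The map $\chi$ changes any product of $n+1$ distances by a bounded factor. At the Chebyshev extrema, the absolute barycentric weights are proportional to $\frac12,1,\dots,1,\frac12$, and the Lebesgue constant is $O(\log n)$. Therefore the weights $\pi_j=\prod_{l\ne j}|\xi_j-\xi_l|^{-1}$ have bounded ratios, and the nodes $\xi_j$ have Lebesgue constant $O(\log n)$.

Let $p=\mathcal R_n(g+\tau)-\tilde g-\tau\in\mathcal P_n$. Optimality gives $\|\mathcal R_n(g+\tau)\|_\infty\le1+\delta$, so $(-1)^jp(\xi_j)\le2\delta$. The divided difference of $p$ of order $n+1$ vanishes, that is, $\sum_j(-1)^j\pi_jp(\xi_j)=0$. Thus $|p(\xi_j)|\le Cn\delta$ for all $j$, and interpolation gives $\|p\|_\infty\le Cn^2\delta$. ∎

### B. Proof of Lemma 3

Put $\xi=n+3+4\tilde b$. Modulo $\mathcal P_n$ and nonzero factors, the functions $x^{k-1}f$ of degree above $n$ are the first $d-1$ of

$$T_{n+1},\qquad T_{n+2}+2bT_{n+1},\qquad T_{n+3}+2bT_{n+2}+\xi T_{n+1}.$$

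Let $r_{1,n}=T_{n+1}$, which is its own residual. Let $r_{2,n}$ be the residual of the second function, and let $r_{3,n}$ be the residual of the third minus $\xi T_{n+1}$. Then (3) holds.

(a) If $b=0$, then $r_{2,n}=T_{n+2}$ and $W_2=w^{-2}$. Otherwise take $q=1-\gamma w$ in Lemma 1. Here $(c_0,c_1)=-\gamma(2b,1)$ and $c_j=0$ for $j\ge2$, so the limit is $-q(1/w)/(\gamma wq(w))=W_2$. Errors that are exponentially small in $L_\infty$ are also exponentially small in $\ell^1$, since the degrees are at most $n+3$.

For $r_{3,n}$, take $q=1+q_1w+q_2w^2$. Then $c_j=0$ for $j\ge3$, and

$$c_2=q_2,\qquad c_1=q_1-q_1q_2,\qquad c_0=1-q_1^2+q_2(q_1^2-q_2).$$

By the inverse function theorem we can solve $(c_1/c_0,c_2/c_0)=(2b/\xi,1/\xi)$ with $q_1=2b/\xi+O(n^{-2})$ and $q_2=1/\xi+O(n^{-2})$. Uniformly on $\frac12\le|w|\le2$,

$$\frac\xi{c_0}\frac{q(1/w)}{q(w)}=\xi+2b(w^{-1}-w)+(w^{-2}-w^2)+O(1/n).$$

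Apply Lemma 1, subtract $\xi$ and divide by $w$. The limit is $W_3$.

(b), (c) The identities $2xT_k=T_{k+1}+T_{k-1}$ and $T_k'=2k(T_{k-1}+T_{k-3}+\cdots)$, with any $T_0$ term halved, give $\mathcal T_n(fp_n')/n\to\sigma P$. Comparing the coefficients of $T_{n+1},\dots,T_{n+d-1}$ in (3) determines the $\alpha_{j,n}$ through a unit triangular system. Its entries converge by (a), which proves (c). The same system gives $n|\alpha_{j,n}(p)|\le C\|p'\|_\infty$, and (b) follows from Markov's inequality $\|p'\|_\infty\le n^2\|p\|_\infty$. ∎

### C. Proof of Lemma 4

The coefficient of $\sin(k+1)\theta$ in $p(\cos\theta)\sin\theta$ is $(\hat p_k-\hat p_{k+2})/2$ for $k\ge1$, and $\hat p_0-\hat p_2/2$ for $k=0$. Each is at most $C\|p\|_2$ in modulus. Summing from the top gives

$$|\hat p_{n-j}|\le C(j+1)\|p\|_2\qquad(p\in\mathcal P_n).\tag{8}$$

Suppose that the lemma fails. Along a subsequence there are $\lambda_n\in S$ and $p_n\in\mathcal P_n$ with $\|p_n\|_2=1$ such that $g_n=(\lambda_n-L_n/n)p_n\to0$ in $L_2$. By (8), we may assume that $\mathcal T_np_n\to P$ coefficientwise, with $P$ holomorphic in $\mathbb D$. By (3),

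$$\lambda_np_n=g_n+fp_n'/n-\sum_j\alpha_{j,n}(p_n)r_{j,n}.\tag{9}$$

Take the inner product with $p_n$. By (7) and Lemma 3(a),

$$\epsilon\le o(1)+C\sum_j|\alpha_{j,n}(p_n)|.$$

Lemma 3(c) now shows that $P\ne0$.

Next apply $\mathcal T_n$ to (9). The right side converges coefficientwise to $\sigma P-\sum_j\alpha_jW_j$. Since $P\neq0$, the numbers $\lambda_n$ converge to some finite $\lambda\in S$, and (4) holds. This is a contradiction. ∎

### D. Proof of Theorem 6

Here $f=x^4-2x^3+2x-1$, so $b=-2$, $\gamma=\sqrt5-2$ and

$$\sigma(w)=\frac{(1+w)(1-w)^5}{8w^3}.$$

*Step 1: an unstable mode.* For $\operatorname{Re}\lambda>0$, the function $\sigma-\lambda$ has exactly three zeros in $\mathbb D$, by Rouché's theorem for large $\lambda$. Let $\Omega_\lambda$ be the monic cubic with these zeros. Its coefficients are holomorphic in $\lambda$, and real for real $\lambda$.

The span of $W_1,W_2,W_3$ consists of the functions $Q/(w^3(1-\gamma w))$ with $Q$ in the span of

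$$Q_1=w^2(1-\gamma w),\quad Q_2=w(w-\gamma),\quad Q_3=(1-\gamma w)(1-w^2)(1-4w+w^2).$$

Thus $\lambda$ is an unstable mode exactly when some such $Q\ne0$ is divisible by $\Omega_\lambda$. Equivalently, $D(\lambda)=0$, where $D$ is the determinant of the remainders of $Q_1,Q_2,Q_3$ modulo $\Omega_\lambda$ in the basis $1,w,w^2$.

As $\lambda\to+\infty$, we have $\Omega_\lambda\to w^3$, so

$$D(\lambda)\to\det\begin{pmatrix}0&0&1\\0&-\gamma&1\\1&*&*\end{pmatrix}=\gamma>0.$$

As $\lambda\to0^+$, five zeros of $\sigma-\lambda$ satisfy $1-w\sim(4\lambda)^{1/5}e^{2\pi ij/5}$. Those with $j=0,\pm1$ lie in $\mathbb D$, so $\Omega_\lambda\to(w-1)^3$. Passing to the basis $1,w-1,(w-1)^2$ does not change the determinant, and

$$D(\lambda)\to\det\begin{pmatrix}1-\gamma&2-3\gamma&1-3\gamma\\1-\gamma&2-\gamma&1\\0&4-4\gamma&6-10\gamma\end{pmatrix}=-8\gamma^2(1-\gamma)<0.$$

Hence there is an unstable mode $\lambda_*>0$. It is isolated, because $D$ is holomorphic and not identically zero.

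*Step 2: an eigenvalue.* The corresponding function $P=Q/(w^3(1-\gamma w)(\sigma-\lambda_*))$ has no pole in $\overline{\mathbb D}$. Its Taylor coefficients $P_j$ therefore decay geometrically. Put $p_n=\sum_{j\le n/2}P_jT_{n-j}$.

Since $fT_k'(\cos\theta)=k\operatorname{Re}(\sigma(e^{-i\theta})e^{ik\theta})$, we have $\mathcal T_n(fT_k')=kw^{n-k}\sigma$ for $k\ge3$. Thus $\mathcal T_n(fp_n')/n\to\sigma P$ in $\ell^1$. Lemma 3 and (4) give $\|(\lambda_*-L_n/n)p_n\|_\infty\to0$, while $\|p_n\|_2\ge c$ by (8).

Choose a circle about $\lambda_*$ of radius less than $\lambda_*/2$ that passes through no unstable mode. By Lemma 4, the resolvent of $L_n/n$ is uniformly bounded on it. If there were no eigenvalue inside, the maximum principle would give the same bound at $\lambda_*$. The polynomials $p_n$ rule this out for large $n$. So, for all large $n$, the operator $L_n$ has an eigenvalue $\Lambda_n$ with

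$$\operatorname{Re}\Lambda_n\ge\lambda_*n/2,\qquad|\Lambda_n|\le2\lambda_*n.$$

*Step 3: the first three moments.* Let $\eta$ be a left eigenvector for $\Lambda_n$, and put $\eta_k=\eta(x^k)$. Then $\eta_0=0$, and the exact rows of the model give

$$\eta_{k+3}=2\eta_{k+2}+(\Lambda_n/k-2)\eta_k+\eta_{k-1},\qquad1\le k\le n-3.$$

We can therefore normalize $\max(|\eta_1|,|\eta_2|,|\eta_3|)=1$, and then

$$\max_k|\eta_k|\le\prod_{k=1}^n\Big(5+\frac{|\Lambda_n|}k\Big)\le\frac{(5n+|\Lambda_n|)^n}{n!}\le C^n.$$

Expansion in Chebyshev polynomials shows that the monomial coefficients of $p\in\mathcal P_n$ have absolute sum at most $C^n\|p\|_\infty$. By (2), some $k\le3$ satisfies

$$\operatorname{osc}(e^{tL_n}x^k)\ge C^{-n}e^{\lambda_*nt/2}.$$

Take $c=\lambda_*/4$ and $n\ge\log_2N$. Lemma 2 with $H=e^{cnt}$ gives the probability bound.

By Fatou's lemma, for fixed $t$ the event in the theorem occurs for infinitely many multiples of four with probability at least $1-Ce^{-ct}$. Taking the union over integer $t$ proves the last assertion. ∎

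### E. Proof of Theorem 7

*Step 1: the field.* Let $a=Re^{i\pi/6}=(\omega+\omega^{-1})/2$ with $\omega=u+iv\in\mathbb D$. Put $Z=R+\sqrt{R^2+1}$ and $w_0=-i/Z$, so that $iR=(w_0+w_0^{-1})/2$. As $R\to\infty$,

$$4R\,(u,v,w_0)\to(\sqrt3,-1,-2i).\tag{10}$$

For large $R$ we have $\operatorname{Re}\omega^2>0$, and hence

$$\varrho:=Z|\omega|>2R|\omega|=|1+\omega^2|>1.\tag{11}$$

Define

$$h(x)=\frac{1-\omega^2}{4\omega(a-x)}=\frac12+\sum_{k\ge1}\omega^kT_k(x),\qquad\Theta(w)=\frac{(1-\omega w)(1-\bar\omega w)}{(w-\omega)(w-\bar\omega)}.$$

Let $\vartheta$ be the residue of $\Theta$ at $\omega$. Put $\phi_j=13\pi/12+j\pi/6$ and, for real $x$,

$$g_j(x)=2\operatorname{Re}\big(\vartheta\omega^{-1}e^{i\phi_j}h(x)\big),\qquad r_R=g_0,\qquad b_j=B_ng_j.$$

The functions $g_j$ and $b_j$ have period $12$ in $j$. By Dirichlet's approximation theorem, there is an infinite set $\mathcal N$ of multiples of four along which $(\omega/|\omega|)^n\to1$. All limits in $n$ are taken along $\mathcal N$, with $R$ fixed.

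Multiplying $f$ by a positive number multiplies $L_n$ by the same number. Since $f_0$ is arbitrary, we may assume that $\delta=1$.

*Step 2: the best approximations.* For $\gamma\in(-1,1)$ let $J_\gamma(w)=(w-\gamma)/(1-\gamma w)$. If $\sin\phi\ne0$, the equation $sJ_\gamma(\omega)=e^{i\phi}$ has a real solution $s$ exactly when

$$(1+|\omega|^2)\gamma=u-v\cot\phi+\gamma^2(u+v\cot\phi).\tag{12}$$

The difference of the two sides has degree at most two in $\gamma$, and opposite signs at $\gamma=\pm1$. So there is a unique root in $(-1,1)$, and it depends continuously on $\phi$. Let $\gamma_j,s_j$ correspond to $\phi_j$, and put $F_j=s_jJ_{\gamma_j}\Theta$.

For $q=(1-\gamma w)/((1-\omega w)(1-\bar\omega w))$ we have $q(1/w)/q(w)=wJ_\gamma\Theta$. The residue theorem gives

$$c_l=2\operatorname{Re}\big(\vartheta J_\gamma(\omega)\omega^l\big)+\operatorname{Res}_{0}\big(w^lJ_\gamma\Theta\big),\qquad l\in\mathbb Z.$$

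Choose $\gamma,s$ for the angle $\phi_j+n\arg\omega$. They converge to $\gamma_j,s_j$, and $\gamma_j=O(1/R)$ by (12). For $l\ge0$, the coefficient of $T_{n+1+l}$ in $g_j$ is $s|\omega|^nc_l$. Hence Lemma 1 applies to $g_j/(s|\omega|^n)$ with $\rho=K=2$. Subtracting the residual from $g_j$ leaves only the residue at $0$ in the limit, and we obtain

$$|\omega|^{-n}\mathcal T_nb_j\to-F_j\ \text{ coefficientwise},\qquad|(\hat b_j)_k|\le C|\omega|^k.\tag{13}$$

Put $\beta_n=n\varrho^n/(Z+Z^{-1})$ and $z_l=Re^{il\pi/6}$ for $0\le l\le11$. At $z=(w+w^{-1})/2$ we have $T_k'(z)=k(w^{-k}-w^k)/(w^{-1}-w)$. If $|z|=R$ and $|w|<1$, then $|w|^{-1}\le Z$, with equality only at $z_3=iR$ and $z_9=-iR$. Since $w_0^{-n}=Z^n$, dominated convergence in (13) gives

$$\frac{b_j'(z_3)}{\beta_n}\to iF_j(w_0),\qquad\frac{b_j'(z_9)}{\beta_n}\to\overline{iF_j(w_0)},\qquad\frac{b_j'(z_l)}{\beta_n}\to0\quad(l\ne3,9).\tag{14}$$

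*Step 3: reduction to finite rank.* For $p=\sum_ka_kx^k$, let $\|p\|_*=|a_0|+\sum_{k\ge1}k|a_k|R^{k-1}$. The nonzero coefficients of $T_k$ alternate in sign, so $\|T_k\|_*\le1+|T_k'(iR)|\le C(k+1)Z^k$. Therefore

$$\|p\|_*\le CnZ^n\|p\|_\infty\quad(p\in\mathcal P_n),\qquad\|b_j\|_*\le C\beta_n.\tag{15}$$

Let $1\le k\le n$, and let $\tau_k$ be the part of the Chebyshev expansion of $x^{k-1}f_0$ of degree above $n$. It vanishes unless $k>n-\deg f_0$, and its coefficients are at most $n^C2^{-n}$. Also, $(x^{k-1}-a^{k-1})h$ is a fixed multiple of $\sum_{l\le k-2}a^{k-2-l}x^l$. Consequently

$$x^{k-1}f=\pi_k+\tau_k+R^{k-1}g_{k-1},\qquad\pi_k\in\mathcal P_n,\quad\|\pi_k\|_*\le n^CR^{k-1}\Big(\frac Z{2R}\Big)^n.$$

Lemma 1, applied with and without the perturbation, gives

$$\|B_n(\tau_k+R^{k-1}g_{k-1})-R^{k-1}b_{k-1}\|_\infty\le n^CR^{k-1}\big((2R)^{-n}+2^{-n}|\omega|^n\big).$$

By (11) and (15), it follows that $\|L_nx^k-kR^{k-1}b_{k-1}\|_*=o(\beta_n)\|x^k\|_*$, uniformly in $k$.

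Put $V_l=\frac1{12\beta_n}\sum_{j=0}^{11}e^{-ilj\pi/6}b_j$, so that $\|V_l\|_*\le C$. Fourier inversion gives

$$\beta_n^{-1}L_np=G_np+\sum_{l=0}^{11}p'(z_l)V_l,\qquad\|G_n\|_*\to0.\tag{16}$$

Note that $|p'(z_l)|\le\|p\|_*$. By (14), the matrix $(V_k'(z_l))_{l,k}$ converges to a matrix $\Gamma$ whose rows other than $3$ and $9$ vanish. Moreover,

$$\Gamma_{33}=\overline{\Gamma_{99}}=\frac i{12}\sum_{j=0}^{11}i^{-j}F_j(w_0),\qquad\Gamma_{39}=\overline{\Gamma_{93}}=\frac i{12}\sum_{j=0}^{11}i^{j}F_j(w_0).$$

In particular, $\Gamma$ has the eigenvalues

$$\operatorname{Re}\Gamma_{33}\pm\sqrt{|\Gamma_{39}|^2-(\operatorname{Im}\Gamma_{33})^2}.\tag{17}$$

*Step 4: evaluation for large $R$.* Write $s_jJ_{\gamma_j}$ as its affine interpolant at $\omega,\bar\omega$ plus a remainder. The interpolant is linear in $e^{\pm i\phi_j}$, so it contributes nothing to either sum. For the remainder, use the identities

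$$J_\gamma[\omega,\bar\omega,w]=\frac{\gamma(1-\gamma^2)}{|1-\gamma\omega|^2(1-\gamma w)},\qquad\sin\phi=\frac{sv(1-\gamma^2)}{|1-\gamma\omega|^2},$$

where the brackets denote a divided difference. They show that the remainder contributes to $F_j(w_0)$ the term

$$(1-\omega w_0)(1-\bar\omega w_0)\,\frac{\sin\phi_j}{v}\,\frac{\gamma_j}{1-\gamma_jw_0}.$$

With $y=\cot\phi_j$, equations (10) and (12) give

$$\frac{\gamma_j}{1-\gamma_jw_0}=(1-|\omega|^2)(u-vy)+(u-vy)^2(u+vy+w_0)+O(R^{-5}).$$

Terms that are affine in $y$ cancel in both sums after multiplication by $\sin\phi_j$. The remaining terms are $v^2(w_0-u)y^2+v^3y^3$. Direct summation gives

$$\frac1{12}\sum_ji^{-j}\sin\phi_j\cot^2\phi_j=\frac1{12}\sum_j\frac{i^{-j}}{\sin\phi_j}=-e^{-i\pi/4},$$

$$\frac1{12}\sum_ji^{-j}\sin\phi_j\cot^3\phi_j=\frac1{12}\sum_j\frac{i^{-j}\cos\phi_j}{\sin^2\phi_j}=-3ie^{-i\pi/4}.$$

To check these, note that at $\pi/12$ and $5\pi/12$ the values of $1/\sin$ are $\sqrt6\pm\sqrt2$, and those of $\cos/\sin^2$ are $3\sqrt6\pm5\sqrt2$. At $\pi/4$ both equal $\sqrt2$. The sums with $i^j$ are the complex conjugates. Hence

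$$\Gamma_{33}=-e^{i\pi/4}v(w_0-u+3iv)+O(R^{-4}),\qquad|\Gamma_{39}|=|v(w_0-u-3iv)|+O(R^{-4}).$$

By (10),

$$16R^2\,\Gamma_{33}\to\frac{(5-\sqrt3)-i(5+\sqrt3)}{\sqrt2},\qquad16R^2|\Gamma_{39}|\to2.$$

For large $R$, the eigenvalues (17) are therefore nonreal and have positive real part. Fix such an $R$, and let $\lambda$ be one of them.

*Step 5: the mean.* By (16), a number $z$ near $\lambda$ is an eigenvalue of $L_n/\beta_n$ exactly when

$$\det\Big(I-\big[((z-G_n)^{-1}V_k)'(z_l)\big]_{l,k}\Big)=0.$$

These determinants converge locally uniformly to $\det(I-\Gamma/z)$. By Hurwitz's theorem there are eigenvalues $\lambda_n\to\lambda$. Let $\eta_n$ be corresponding left eigenvectors, of norm one with respect to $\|\cdot\|_*$. We claim that $\liminf|\eta_n(x)|>0$.

Equation (16) gives

$$\lambda_n\eta_n(p)=\sum_lp'(z_l)\eta_n(V_l)+o(1)\|p\|_*.\tag{18}$$

Every subsequence has a further subsequence along which $\eta_n(V_l)\to y_l$ for all $l$. Since $\eta_n$ has norm one, $y\ne0$. Taking $p=V_k$ gives $\lambda y=y\Gamma$. Thus $(y_3,y_9)$ is a nonzero left eigenvector of the block of $\Gamma$ with indices $3,9$.

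If $|y_3|=|y_9|$, we could rescale so that $y_9=\bar y_3$. The two eigenvalue equations would then give $\lambda=\bar\lambda$. Hence $|y_3|\ne|y_9|$.

Step 3 with $k=1$ gives $\lambda_n\eta_n(x)=\eta_n(b_0/\beta_n)+o(1)$. Taking $p=b_0/\beta_n$ in (18), we find

$$\lambda^2\eta_n(x)\to y_3\zeta+y_9\bar\zeta,\qquad\zeta=iF_0(w_0).$$

Here $\zeta\ne0$, because the only zero of $F_0$ in $\mathbb D$ is real. Since $|y_3|\neq|y_9|$, the limit is nonzero, and the claim follows.

Now (2) and (15), with $\Lambda=\beta_n\lambda_n$, give (6). For $H=\exp(\varrho^n)$ the probabilities in Lemma 2 are summable over $\mathcal N$, and the Borel–Cantelli lemma completes the proof. ∎

### F. Proof of Theorem 9

Let $H^2$ be the space of power series with square-summable coefficients. Its norm is also the normalized $L_2$ norm on the unit circle.

(i) ⇒ (ii). Suppose that $\nu[A_n]\le\kappa$, so that $\|e^{tA_n}\|\le e^{\kappa t}$. Fix $t\le T$, and let $u_{k,n}$ be the polynomial whose coefficients form row $k$ of $e^{tA_n}$. Then $\|u_{k,n}\|_{H^2}\le e^{\kappa t}$. Placing all agents at one point shows that $u_{k,n}\to\varphi_t^k$ on $(-1,1)$.

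By Vitali's theorem, $\varphi_t$ extends holomorphically to $\mathbb D$, and $\|\varphi_t^k\|_{H^2}\le e^{\kappa t}$ for every $k$. Taking $k$th roots in the resulting pointwise bounds gives $|\varphi_t|\le1$. Since $\varphi_t$ is nonconstant, it maps $\mathbb D$ into itself. Composition extends this to all $t\ge0$.

(ii) ⇒ (i). The operators $C_tg=g\circ\varphi_t$ form a semigroup on $H^2$. Littlewood's bound [6] gives, for small $t$ and some $\kappa$,

$$\|C_t\|\le\Big(\frac{1+|\varphi_t(0)|}{1-|\varphi_t(0)|}\Big)^{1/2}\le1+\kappa t.$$

The semigroup is strongly continuous, since $\varphi_t^k\to z^k$ weakly as $t\to0$ and $\|\varphi_t^k\|_{H^2}\le1$.

Let $\Pi_n$ denote Taylor truncation, and put $L_{n,h}=\Pi_n(C_h-I)\Pi_n/h$. For small $h$, its matrix on $\mathcal P_n$ is real and has logarithmic norm at most $\kappa$.

As $n\to\infty$, we have $e^{tL_{n,h}}\to e^{t(C_h-I)/h}$ strongly. As $h\to0$, the latter converges strongly to $C_t$, by Hille's exponential formula [5], [12]. Both limits are uniform for $t\in[0,T]$. A diagonal choice $h_n\to0$ therefore gives $e^{tL_{n,h_n}}z^k\to\varphi_t^k$ in $H^2$ for every $k$. Evaluating at the initial positions proves (i). ∎
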